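# On the Exact Time Exponent of Visual Autoregressive Models: A Fine-Grained Analysis via Fractal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke, Li, Liang, Sha, Shi and Song formalize Visual Autoregressive (VAR) generation as a pyramid of attention and up-interpolation layers that grows one token into an $n\times n$ map. They argue that the Strong Exponential Time Hypothesis (SETH) forbids evaluating it in truly sub-quartic time. Their argument treats the input of the last layer as arbitrary, although that input is generated from $\operatorname{polylog}(n)$ bits. We determine the true exponent for the zero-padded model. It is governed by the dimension $\beta\in(0,1]$ of a self-similar set, defined by the growth rate $\alpha$ and the support of the interpolation kernel.

Let $d$ be the hidden dimension, and let $R$ bound the entries of all queries, keys and values. We prove two matching bounds.

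- **Lower bound.** Under SETH, with $d=O(\log n)$ and $R=O(\sqrt{\log n})$, approximating one pixel to constant error requires time $n^{4\beta-o(1)}$.
- **Upper bound.** For $d=n^{o(1)}$ and any $R$, one pixel can be computed exactly in time $n^{4\beta+o(1)}$, and the whole image in time $n^{\max\{2,4\beta\}+o(1)}$.

For the interpolation formula of Ke et al. with four positive taps, the exponent is $\max\{2,\min\{4,8/\log_2\alpha\}\}$. The quartic barrier holds for $\alpha\le4$ and fails for $\alpha\ge5$.

## 1 Introduction

VAR models [TJY+24] generate an image one scale at a time. Direct evaluation takes about $n^4$ operations, because the last attention layer compares about $n^2$ tokens in pairs. Ke et al. [KLL+25] gave a mathematical formulation of these models and asked whether this cost is necessary. Their Theorem 1.1 states that, under SETH, it is necessary when $d=O(\log n)$ and $R=\Theta(\sqrt{\log n})$.

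Their proof applies the attention lower bound of Alman and Song [AS23] to the last layer. It does not show that a hard input can reach that layer, and there are two obstacles to doing so. First, the model is described by only $O(\log^3 n)$ numbers, and its transformer has no positional embeddings, skip connections or feed-forward layers. Second, attention and interpolation never increase the rank of the token matrix. Only the start token can, by one per scale, so the rank is at most $\log_\alpha n+1$ whatever $d$ is. This leads to the following question:

> *How hard is a VAR model that must generate its own hard instance from a single token?*

Our answer has two parts.

- **Computational Limits.** The pyramid can use its own boundary to create $n^{2\beta-\epsilon}$ distinct tokens, label them with partial truth assignments, and test all pairs.
- **Provably Efficient Criteria.** It can never create more than $n^{2\beta+o(1)}$ distinct tokens, and their locations do not depend on the weights.

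### 1.1 Our Results

The parameter $\beta$ is given in Definition 3.2.

**Theorem 1.1** (Lower bound, informal version of Theorem 4.6). *Under SETH, no algorithm approximates one output entry of a VAR model with $d=O(\log n)$ and $R=O(\sqrt{\log n})$ to error $1/3$ in time $n^{4\beta-\Omega(1)}$.*

**Theorem 1.2** (Matching algorithm, informal version of Theorem 5.2). *For $d=n^{o(1)}$ and any $R$, one output entry can be computed in time $n^{4\beta+o(1)}$, and all entries in time $n^{\max\{2,4\beta\}+o(1)}$.*

The resulting exponents for the whole image include the following.

| Interpolation | Growth rate $\alpha$ | Exponent |
|---|---|---|
| Formula of [KLL+25], four taps | $2,3,4$ | $4$ |
| Same | $5,\dots,15$ | $8/\log_2\alpha$ |
| Same | $\ge16$ | $2$ |
| Formula of [KLL+25], taps $\{-1,0,2\}$ | $3$ | $4\log_3\frac{3+\sqrt5}{2}\approx3.504$ |
| Standard bilinear or cubic B-spline | any | $4$ |

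The first row gives, to our knowledge, the first complete proof of a quartic bound for this single-token model. The next three rows exhibit algorithms that Theorem 1.1 of [KLL+25] would exclude. Under SETH, almost quadratic time is possible without an entry bound exactly when $\beta\le1/2$.

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 derives the lower bound from two lemmas, which are proved in the appendix. Section 5 gives the algorithm. Sections 6 and 7 discuss scope and conclude.

## 2 Related Work

### 2.1 Visual Autoregressive Models

**Theory.** Besides running time [KLL+25], formal VAR models have been studied through circuit complexity [KLL+25b] and universal approximation [CLL+25].

**Position from padding.** Zero padding is known to reveal position to convolutional networks [IJB20]. In our construction it is the only source of position.

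### 2.2 Fine-Grained Complexity of Attention

**Lower bounds.** The quadratic hardness of attention [KWH23, AS23] has been extended to low dimension [GHS+25, SXY26], to many layers and heads [SXYY26], and to constant error [HAP+26]. These reductions write the hard instance directly into the input tokens, which is impossible here.

**Borrowed techniques.** We split the variables into halves as in [Wil05]. We reduce dimension by packing bits into integers, guessing an inner product and squaring, following [Wil18, Che20]. Our last test compares keys against a reference key, as in [SXYY26, HAP+26]. Attending to fixed vectors in place of a feed-forward layer appears in [SGL+19, HM23]; here the model must also create and preserve those vectors. Our algorithm merges equal keys, as in [Lin24].

## 3 Model Formulation

### 3.1 Notations

Tokens are row vectors, and cells are indexed from $0$. The growth rate is a fixed integer $\alpha\ge2$. There are $K$ scales, and $n=\alpha^{K-1}$. Implicit constants never depend on $K$, which is taken sufficiently large.

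### 3.2 Up-Interpolation and Its Dimension

**Definition 3.1** (Up-interpolation). A *rule* is a distribution $\rho$ with rational probabilities and finite support $D\subset\mathbb Z$, where $0\in D$ and $|D|\ge2$. It enlarges a map $X$ of side $h$ to side $\alpha h$ by

$$\phi_{\rm up}(X)_{i,j}=\mathbb E_{\xi,\xi'\sim\rho}\;X_{\lfloor (i+\xi)/\alpha\rfloor,\ \lfloor (j+\xi')/\alpha\rfloor}.$$

Here $\xi,\xi'$ are independent, and entries outside the grid are zero. The cells on the right are the *parents* of $(i,j)$. A cell is *full* if all its parents lie in the grid.

Definition 3.2 of [KLL+25] uses taps $W(-1),\dots,W(2)\ge0$ and leaves rounding and padding unspecified. We round its one-based indices up, pad with zeros, and take rational taps with $W(0)$ and at least one other tap positive. This gives the rule $\rho(\alpha s)\propto W(s)$. The normalizing factor can be moved into the preceding value matrix. Remark 5.3 treats other conventions.

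Standard bilinear and cubic B-spline interpolation are also rules. For these, $\xi=\lfloor\alpha U+1/2\rfloor$, where $U$ has the centered B-spline density of degree $0$ or $2$, respectively.

Let $\xi_L=\sum_{l<L}\alpha^l\xi^{(l)}$ for independent $\xi^{(l)}\sim\rho$, and let $D_L$ be its support. After $L$ interpolations, the ancestors of index $i$ are $\lfloor(i+\xi_L)/\alpha^L\rfloor$.

**Definition 3.2** (Dimension). The dimension of a rule is

$$\beta=\lim_{L\to\infty}\tfrac1L\log_\alpha|D_L|.$$

Since $|D_{L+L'}|\le|D_L||D_{L'}|$, the limit exists and $|D_L|\ge\alpha^{\beta L}$. Since $2^L\le|D_L|=O(\alpha^L)$, we have $0<\beta\le1$. Equivalently, $\beta$ is the box dimension of $\{\sum_{l\ge1}t_l\alpha^{-l}:t_l\in D\}$.

For $u$ consecutive taps, $\beta=\min\{1,\log_\alpha u\}$. For the two spline rules, $D$ contains $\alpha$ consecutive integers, so $\beta=1$.

For taps $\{-1,0,2\}$ and $\alpha=3$, an affine change gives $D=\{0,1,3\}$. Put $a_L=|D_L|$ and $b_L=|D_L\cup(D_L+1)|$. Counting by residues modulo $3$ gives $a_{L+1}=a_L+b_L$ and $b_{L+1}=a_L+2b_L$. The growth rate is therefore $(3+\sqrt5)/2$.

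### 3.3 The Three Stages

**Definition 3.3** (VAR transformer [KLL+25, Definitions 3.3–3.5]). Each of the $K$ layers has its own matrices $W_Q,W_K,W_V\in\mathbb R^{d\times d}$. It applies

$$X\mapsto\operatorname{softmax}(XW_QW_K^\top X^\top)\,XW_V$$

jointly to all its input tokens. Layer $1$ receives one token $X_{\rm init}$, the *root*. Each later layer receives a fresh root together with $\phi_{\rm up}$ of every map output by the previous layer. The bound $R$ applies to the entries of $XW_Q$, $XW_K$ and $XW_V$ in every layer.

This transformer is Stage 1. Stage 2 enlarges the smaller output maps to side $n$ by the four-tap formula, applies $3\times3$ convolutions, and sums all the maps. Stage 3 is a decoder with a constant number of convolution, attention and constant-factor interpolation layers.

## 4 Computational Limits

We reduce satisfiability to a noisy computation on a growing grid, and then show that the transformer can perform that computation.

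### 4.1 Strong Exponential Time Hypothesis

**Hypothesis 4.1** (SETH [IP01]). There is no $\epsilon>0$ such that, for every $k$, satisfiability of $k$-CNFs on $V$ variables can be decided in randomized time $O(2^{(1-\epsilon)V})$.

**Lemma 4.2** (Sparsification [IPZ01]). *For all $k$ and $\eta>0$ there is $c_0$ with the following property. In time $2^{\eta V}\operatorname{poly}(V)$, a $k$-CNF on $V$ variables can be written as an OR of at most $2^{\eta V}$ $k$-CNFs, each with at most $c_0V$ clauses.*

### 4.2 Hardness of Grid Programs

**Definition 4.3** (Grid program). Fix constants $B,H\ge1$ and $c>0$, and put $\delta=c/K$. A *gate* on $\mathbb R^r$ is an exponential sum

$$f(s)=\sum_{h=1}^H\gamma_h e^{\langle\omega_h,s\rangle},\qquad \|\gamma_h\|_1,\ \|\omega_h\|_1\le B.$$

It *writes* coordinate $i$ if some $\gamma_{h,i}\ne0$. It is *idle* if all $\gamma_h$ and $\omega_h$ vanish.

A *program* is a sequence of gates $f_1,\dots,f_S$, with $2\le S\le K$, that writes each coordinate at most once. Of any two consecutive gates, at least one is idle. The first gate has all $\omega_h=0$, and the last is idle.

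A *run* starts on a square grid of side at least $K$, with every cell *awake* and in state $0$. Step $t$ proceeds as follows.

1. Apply $\phi_{\rm up}$ to the states, obtaining $\bar s$.
2. Declare a new cell awake if it is full and has an awake parent. Otherwise it is *asleep*.
3. Give awake cells the state $\bar s+f_t(\bar s)$, and asleep cells the state $0$.
4. Add arbitrary noise, of size at most $\delta$ in coordinates written by $f_t$ and at most $\delta/K$ in the others.

We require that every run stays in $[-B,B]^r$.

A program also specifies two equally long lists of coordinates $\Phi,\Psi$ and an integer $1\le M\le K$.

- It *rejects* if, in every run, all final cells $p,q$ satisfy $\langle\Phi(p),\Psi(q)\rangle\le M-0.9$.
- It *accepts* if, in every run, one further interpolation produces full cells $p,q$ with $\langle\Phi(p),\Psi(q)\rangle\ge M-0.1$.

**Lemma 4.4** (From formulas to programs). *Fix $k$, $c_0$ and $\eta\in(0,1/4)$. There are constants $B,H,c$ for which the following holds. Given a $k$-CNF with $V$ variables and at most $c_0V$ clauses, let $K$ be least with*

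$$4\beta(1-2\eta)\log_2n\ge V.$$

*One can list at most $2^{\eta V}$ programs, each in time $\operatorname{poly}(V)$ and each with $S+2r+H\le(1-\eta/2)K$. If the formula is satisfiable, some program accepts. Otherwise all of them reject. The gate coefficients come from a fixed finite set of polynomial-time computable reals.*

The proof is in Appendix A.

### 4.3 Computational Limits of VAR Models

**Lemma 4.5** (From programs to transformers). *Given a program as in Lemma 4.4, one can construct in time $\operatorname{poly}(K)$ a $K$-layer VAR transformer with $d=O(K)$, $R=O(\sqrt K)$ and rational weights of $O(K)$ bits. If the program accepts, every output token has first coordinate at least $1$. If it rejects, that coordinate lies in $[0,O(1/n)]$.*

The proof is in Appendix B.

**Theorem 4.6** (Formal version of Theorem 1.1). *Fix $\alpha$ and a rule of dimension $\beta$, and assume SETH. For every $\epsilon>0$ there is $C$ such that the following task has no randomized $O(n^{4\beta-\epsilon})$-time algorithm: given a VAR model with $d\le C\log n$, $R\le C\sqrt{\log n}$ and $C\log n$-bit weights, approximate one output entry to error $1/3$. This holds both for Stage 1 and for the full model.*

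*Proof.* Suppose such an algorithm exists for some $\epsilon\in(0,4\beta)$ and every $C$. Given a $k$-CNF, apply Lemmas 4.2, 4.4 and 4.5. This yields at most $2^{2\eta V}$ transformers, and one output entry of each suffices to decide satisfiability. Repeating each call $O(V)$ times controls the failure probability.

By minimality of $K$, we have $n^{4\beta}=O(2^{V/(1-2\eta)})$. The total time is therefore

$$2^{\left(2\eta+\frac{1-\epsilon/(4\beta)}{1-2\eta}\right)V}\operatorname{poly}(V).$$

For small $\eta$, chosen independently of $k$, this contradicts SETH.

For the full model, use identity convolutions in Stage 2 and a single identity convolution as the decoder. The first channel of every pixel is then at least $1$ in the accepting case, and $O(K/n)$ in the rejecting case. ∎

## 5 Provably Efficient Criteria

### 5.1 Number of Distinct Tokens

A *cut set* for a map of side $h$ is a set $E\subseteq\{0,\dots,h\}$, containing $0$ and $h$, with the following property. Consecutive elements of $E$ divide each axis into half-open intervals, and the map is constant on every resulting rectangle.

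**Lemma 5.1.** *Every map in the transformer has a cut set of size $n^{\beta+o(1)}$ that does not depend on the weights.*

*Proof.* Attention sends equal tokens to equal tokens, so it preserves cut sets.

Under interpolation, the interval containing $\lfloor(i+\xi)/\alpha\rfloor$ changes between $i-1$ and $i$ only if $i+\xi\in\alpha E$. The new map therefore has the cut set

$$\big((\alpha E-D)\cap[0,\alpha h]\big)\cup\{0,\alpha h\}.$$

Starting from $\{0,1\}$, induction places the cut set at side $\alpha^j$ inside $\bigcup_{L\le j}(\{0,\alpha^j\}-D_L)$. Its size is at most $2\sum_{L<K}|D_L|=n^{\beta+o(1)}$. ∎

### 5.2 An Optimal Algorithm

**Theorem 5.2** (Formal version of Theorem 1.2). *For arbitrary weights, the output of the full model can be computed exactly, as a list of constant rectangles, with $n^{4\beta+o(1)}d^2$ arithmetic operations and exponentials. Writing out the image takes a further $O(n^2d)$ operations.*

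*Proof.* Store one token for each rectangle. By Lemma 5.1 there are $n^{2\beta+o(1)}$ of them. Interpolation needs $O(1)$ lookups per new rectangle. Attention is computed on the stored tokens, with each key weighted by the area of its rectangle. This costs $n^{4\beta+o(1)}d^2$ per layer.

In Stages 2 and 3, each interpolation or convolution multiplies the number of cuts by $O(1)$, by the argument of Lemma 5.1. Summing maps takes the union of their cut sets. Thus $n^{\beta+o(1)}$ cuts suffice throughout. ∎

If the weights have $O(\log n)$ bits and $d,R\le\operatorname{poly}(n)$, each layer magnifies errors by at most $\operatorname{poly}(n)$. Arithmetic with $O(\log^2n)$ bits then gives error $1/\operatorname{poly}(n)$ with the same exponent.

**Remark 5.3** (Other conventions). Rounding down or to the nearest index translates $D$, which changes neither $\beta$ nor the proofs in this section. If padding copies values from inside the grid, as replicate, reflect and circular padding do, induction shows that every Stage 1 map is constant. So the quartic bound for the four-tap formula fails for $\alpha\ge5$ under all these conventions.

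## 6 Discussion

Our results concern the formal model of [KLL+25]. Deployed VAR models have positional embeddings, which break Lemma 5.1, so Theorem 5.2 does not accelerate them. The lower bound shows that hardness is already present without such embeddings.

As in [KLL+25], scores are not divided by $d$, and $R$ bounds the queries, keys and values. With a $1/d$ scaling, our construction would need $R=O(\log n)$. Its weight matrices have polylogarithmic entries. The lower bound does not cover kernels with negative taps or with $W(0)=0$, and we do not treat non-integer growth rates.

## 7 Conclusion

Under SETH, evaluating a single-token VAR model has time exponent exactly $\max\{2,4\beta\}$. Once the dimension and the entries reach large constant multiples of $\log n$ and $\sqrt{\log n}$, merging equal tokens is essentially optimal, and larger entries do not raise the exponent.

# Appendix

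**Roadmap.** Appendix A builds the programs. Appendix B builds the transformer that runs them.

## A From Formulas to Grid Programs

The *clean part* of a coordinate is the value written by its gate, carried forward by interpolation and by the zeroing of asleep cells, with no noise added. It is zero before the coordinate is written. The actual coordinate is always within $2\delta$ of its clean part.

### A.1 Table Lookups

**Lemma A.1.** *Let $y_1,\dots,y_m\in[0,1]$ be distinct, and let $P_1,\dots,P_m$ lie in a convex set $\mathcal P\ni0$. Some exponential sum $F$ maps $[-1,2]$ into $\mathcal P$ and satisfies $F(y_i+\varepsilon)=P_i+O(\varepsilon^2)$.*

*Proof.* Let $\mathrm{Ch}_q$ be the Chebyshev polynomial of degree $q$, with $4\mid q$. For $i\ne j$, put

$$b_{ij}(y)=\frac12+\frac12\,\mathrm{Ch}_q\!\left(\sin\frac{\pi}{q}\cdot\frac{e^y-e^{y_i}}{e^{y_j}-e^{y_i}}\right).$$

Then $b_{ij}(y_i)=1$ and $b_{ij}(y_j)=0$. For large $q$, we have $0\le b_{ij}\le1$ on $[-1,2]$.

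Let $a_i=\prod_{j\ne i}b_{ij}$ and $g_i=a_i\prod_{j<i}(1-a_j)$. On $[-1,2]$, the $g_i$ are nonnegative and sum to at most $1$, and $g_i(y_j)=\mathbf 1[i=j]$. Each $y_j$ is an interior extremum of each $g_i$, so $g_i'(y_j)=0$. Take $F=\sum_ig_iP_i$. ∎

### A.2 Generating All Labels

Let $\sigma=\max_{t\in D}|t|$ and $G_L(i)=\Pr[i+\xi_L\ge0]$. Since $|\xi_L|<\sigma\alpha^L$, the nondecreasing function $G_L$ takes all its $|D_L|+1$ values on $[-\sigma\alpha^L,\sigma\alpha^L)$.

A later cell is a *pure descendant* of a set of cells if all its ancestors at that set's step, computed in $\mathbb Z^2$, lie in the set. Since $0\in D$, a cell outside the grid has a parent outside the grid. Hence pure descendants of awake cells are full and awake.

A *seed* for coordinates $(u,v)$ is a square of awake cells, locally indexed by $[-2\sigma,2\sigma)^2$, on which the clean parts of $u$ and $v$ are within $\delta$ of $\mathbf 1[i\ge0]$ and $\mathbf 1[j\ge0]$.

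**Lemma A.2** (The first seed). *Two gates, spread over $O(1)$ steps, create a seed. The clean parts of $u$ and $v$ lie in $[0,1]$ everywhere.*

*Proof.* Reflecting the grid replaces $D$ by $-D$, so assume $-\sigma\in D$. We work in a constant-size region at the corner $(0,0)$.

Step 1 writes $z=1$ on the awake cells, which here are those with $i,j\ge\sigma$. A cell with a parent in this quadrant has both indices at least $\alpha\sigma-\sigma\ge\sigma$, so it is full. Thus, in this region, every child of an awake cell is awake from now on, and the clean part of $z$ evolves linearly. After $L_0$ more interpolations it equals $G_{L_0}(i)G_{L_0}(j)$, up to a shift of indices. Cells where it is positive are awake.

Put $w=4\sigma$. Let $a_1<\dots<a_w$ be the smallest positive values of $G_{L_0}$, and let $b_1<\dots<b_w=1$ be the largest. We show that the products $a_ib_j$ are distinct when $L_0$ is a large constant.

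Fix $q$ with $\alpha^q>2\sigma\alpha^w$. Varying the lowest $w$ digits gives at least $w$ elements of $D_{L_0}$ within $2\sigma\alpha^w$ of its maximum. So every representation of one of its $w$ largest elements uses the digit $\max D$ in all positions from $q$ on. Consequently,

$$a_i=\rho(\max D)^{L_0-q}\,a_i',$$

where $a_i'$ does not depend on $L_0$. The same argument at the other end gives $b_1\ge1-\rho(\min D)^{L_0-q}$. For large $L_0$ we get $a_ib_w<a_{i+1}b_1$ for all $i<w$, so the products are distinct.

Apply Lemma A.1 to $z$, with $\mathcal P=[0,1]^2$ and the table

$$a_ib_j\mapsto\big(\mathbf 1[i>2\sigma],\ \mathbf 1[j>2\sigma]\big).$$

The error is $O(\delta^2)\le\delta$. Each value of $G_{L_0}$ occupies at least one index, so the square centered where both indicators switch is a seed. ∎

Fix a large constant $L$, and let $J$ be the largest power of two with $4\sigma J\le|D_L|$. A *register* is a pair of coordinates. It stores a symbol $j\in\{0,\dots,J-1\}$ as

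$$\operatorname{enc}(j)=\big(\ln(1+j/J),\ \ln(1-j/J)\big).$$

Let $\mathcal P$ be the convex hull of these points, and note that $\operatorname{enc}(0)=0$. A seed has *label* $x$, a string of symbols, if its clean registers are within $\delta$ of $\operatorname{enc}(x)$ in every coordinate.

**Lemma A.3** (Seeds multiply). *After $m$ further rounds, each using $L$ steps and six new coordinates, every string in $\{0,\dots,J-1\}^{2m}$ labels a seed. Every clean register of every cell lies in $\mathcal P$.*

*Proof.* Consider a seed. After $L$ interpolations, the cells of $[-\sigma\alpha^L,\sigma\alpha^L)^2$ are its pure descendants. They retain its label, and on them $(u,v)$ is within $3\delta$ of $(G_L(i),G_L(j))$.

Choose $J$ disjoint groups of $4\sigma$ consecutive values of $G_L$. In the last step of the round, apply Lemma A.1 to $u$, with target set $[0,1]\times\mathcal P$. The table writes a new coordinate $u'$, equal to $0$ on the lower half of each group and $1$ on the upper half. It also writes the group number into a new register. Treat $v$ in the same way.

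The error is again $O(\delta^2)\le\delta$. Each pair of groups gives a seed for $(u',v')$ whose label is extended by that pair. At every cell, the lookup inputs lie in $[-2\delta,1+2\delta]$, so the outputs lie in $[0,1]\times\mathcal P$. Interpolation and zeroing preserve this set. ∎

### A.3 Evaluating Clauses

Split the variables into two halves, and read the bits of a string as an assignment to either half. Divide the clauses into $M$ *blocks* of size $\ell^3$, padding with true clauses. Here $\ell$ is a large constant.

Cells away from the seeds hold mixtures of labels. The next lemma keeps them from producing false positives.

**Lemma A.4** (Block gates). *For each block there are at most $(\ell^3+1)^{2\ell^2}$ candidate gates. Each computes vectors $\Phi_b,\Psi_b\in\mathbb R^{\ell^2+\ell+3}$ from $O(1)$ registers, and the following hold.*

1. *For every candidate and all distributions $\mu,\nu$ on strings,*
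$$\langle\Phi_b(\mathbb E_\mu\operatorname{enc}),\Psi_b(\mathbb E_\nu\operatorname{enc})\rangle\le\Pr_{(x,y)\sim\mu\times\nu}[(x,y)\text{ satisfies the block}].$$
2. *If $(x,y)$ satisfies the block, some candidate has $\langle\Phi_b(\operatorname{enc}x),\Psi_b(\operatorname{enc}y)\rangle=1$.*

*Proof.* **Part 1. Exact labels.** Let $a(x),a'(y)\in\{0,1\}^{\ell\times\ell^2}$ mark the clauses that the first and second half, respectively, fail to satisfy. With $Y=\ell^3+1$, put

$$P(x,y)=\sum_{g=1}^{\ell}\Big(\sum_{j=0}^{\ell^2-1}a_{g,j}Y^j\Big)\Big(\sum_{j=0}^{\ell^2-1}a'_{g,j}Y^{\ell^2-1-j}\Big).$$

Each power of $Y$ has coefficient at most $\ell^3$, so there are no carries and $P<Y^{2\ell^2}$. The base-$Y$ digit in position $\ell^2-1$ counts the violated clauses.

There is one candidate for each integer $P_0\in[0,Y^{2\ell^2})$ in which that digit is zero. Expanding the square gives

$$1-(P(x,y)-P_0)^2=\langle\phi(x),\psi(y)\rangle$$

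in dimension $\ell^2+\ell+1$. This quantity is at most the indicator that the block is satisfied, and it equals $1$ when $P=P_0$.

Let $I$ be the set of at most $k\ell^3$ registers that the block involves. Extend $\phi$ and $\psi$ to exponential sums by polynomial interpolation in the exponentials of the first coordinates of these registers.

**Part 2. Mixtures.** Define the exponential sum

$$\iota=\sum_{(s,s')\in I}\big(2-e^s-e^{s'}\big).$$

It vanishes on exact labels. If $(s,s')$ encodes a random symbol, then

$$2-e^{\mathbb Es}-e^{\mathbb Es'}\ \ge\ \mathbb Ee^s-e^{\mathbb Es}\ \ge\ \tfrac12\operatorname{Var}(s)\ \ge\ \frac{\Pr[\text{the symbol is not its mode}]}{16J^2}.$$

The first step uses $e^s+e^{s'}=2$ and Jensen's inequality. The second uses the strong convexity of $e^s$ for $s\ge0$. The third holds because distinct values of $s$ differ by at least $1/(2J)$.

Let $x^*,y^*$ be the strings of modes of $\mu,\nu$, and let $\iota_\mu,\iota_\nu$ be the values of $\iota$ at the two mean encodings. A sample from $\mu$ differs from $x^*$ on $I$ with probability $O(\iota_\mu)$. Hence the mean encoding is within $O(\iota_\mu)$ of $\operatorname{enc}(x^*)$ on $I$. The same holds for $\nu$. Since $\phi$ and $\psi$ are bounded and Lipschitz on $\mathcal P^I$,

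$$\begin{aligned}\langle\phi(\mathbb E_\mu\operatorname{enc}),\psi(\mathbb E_\nu\operatorname{enc})\rangle&\le\mathbf 1[(x^*,y^*)\text{ satisfies the block}]+O(\iota_\mu+\iota_\nu)\\&\le\Pr[(x,y)\text{ satisfies the block}]+C(\iota_\mu+\iota_\nu)\end{aligned}$$

for an integer constant $C$. Take $\Phi_b=(\phi,-C\iota,1)$ and $\Psi_b=(\psi,1,-C\iota)$. ∎

### A.4 Proof of Lemma 4.4

Create the first seed and run $m=\lfloor(1-\eta)K/L\rfloor$ rounds. Then apply one candidate gate per block, each preceded by an idle step, and end with an idle step. Let $\Phi$ and $\Psi$ concatenate the block vectors. List one program for each choice of candidates.

**Parameters.** We have $\log_2J\ge\beta L\log_2\alpha-\log_2(8\sigma)$. For large $L$ this gives $4m\log_2J\ge V$, so two labels can hold an assignment. Also,

$$S=mL+2M+O(1),\qquad r=3+6m+2(\ell^2+\ell+3)M,\qquad M=O(K/\ell^3).$$

The number of programs is $2^{O(K\log\ell/\ell)}$. Taking $L$ and $\ell$ large gives both stated bounds.

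Up to renaming coordinates, the gates form a fixed finite family, and their inputs stay bounded. This fixes $B$ and $H$.

**Unsatisfiable formulas.** After the last round, each cell $p$ has a distribution $\mu_p$ on strings whose mean encoding equals its clean registers. Maintain this property by mixing the parents' distributions at awake cells, and by using the all-zero string at asleep cells.

When block $b$ is written, Lemma A.4 gives, for the clean parts,

$$\langle\Phi_b(p),\Psi_b(q)\rangle\le\Pr_{\mu_p\times\mu_q}[\text{block }b\text{ is satisfied}]+O(\delta).$$

If either cell is asleep, the left side is zero. Both sides are bilinear under mixing, so the inequality persists with the same error term.

No pair of strings satisfies all the blocks. Summing over blocks and restoring the noise gives $\langle\Phi(p),\Psi(q)\rangle\le M-1+O(M\delta)$.

**Satisfiable formulas.** Choose the candidates that match a satisfying pair $(x,y)$. Pure descendants of the seeds labeled $x$ and $y$ exist after any number of interpolations, and they are full. At the end their inner product is $M\pm O(M\delta)$.

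Since $M\delta\le c$, a small enough $c$ makes both error terms at most $0.1$. ∎

## B From Grid Programs to VAR Transformers

Call the map descended from the root of layer $g$ *generation* $g$. Early generations will act as fixed keys, and one later generation will hold the program's grid.

Let $A=\{i^+,i^-:1\le i\le r\}\cup\{1,\dots,H\}$. We use the coordinates $A\cup\{\circ,\star,\bot\}$, with basis vectors $e_a$, and set $X_{\rm init}=e_\circ$. All tokens will be nonnegative. The *mass* $|x|$ is the sum of the coordinates of $x$, a linear function.

Let $\theta$ be the total weight of a cell's parents inside the grid, and let $\theta_0=\min_{t\in D}\rho(t)^2$. Full cells and the root have $\theta=1$. All other cells have $\theta\in[\theta_0,1-\theta_0]$. Distances between tokens are measured in $\ell_1$.

### B.1 Bounding the Entries

The first $K-2$ layers use scores $x\Gamma y^\top$, where each row of $\Gamma$ has $\ell_1$ norm $O(K^2)$ and tokens have mass at most $2$.

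Let $d$ be the least power of $4$ above $4K$, and let $U$ be an orthogonal Hadamard matrix with entries $\pm d^{-1/2}$. Set

$$W_Q=\Gamma U/K,\qquad W_K=KU.$$

These matrices realize the score, with query and key entries of size $O(K/\sqrt d)=O(\sqrt K)$. All values will be $O(1)$.

Irrational weights occur only in the query matrices of the program layers. Rounding them to precision $1/n$ changes scores by $e^{-\Omega(K)}$, which the estimates in Section B.3 absorb.

### B.2 Creating the Fixed Keys

Put $T=\lfloor\eta K/8\rfloor$ and assign each generation a *class*:

- Generations $T+1,\dots,T+|A|$ receive the classes in $A$, one each.
- Generation $2T+|A|$ receives class $\star$. Its tokens are the *data tokens*.
- Every other generation receives class $\bot$.

**Lemma B.1.** *The first $K-S-2$ layers can be chosen so that every output token is within $e^{-\Omega(K^2)}$ of the basis vector of its class.*

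*Proof.* Use the score $K^2\langle x,y\rangle$. In layer $g$, the value map sends $e_\circ$ to the class vector of generation $g$. It sends every other $e_a$ to $e_a/\theta_a$, where $\theta_a$ is the largest $\theta$ among non-root tokens of class $a$, or $1$ if there are none.

Suppose the previous outputs have error $\varepsilon=o(1)$. A non-root input of class $a$ is then within $\varepsilon$ of $\theta e_a$. Since $\theta$ takes finitely many values, it puts all but $e^{-\Omega(K^2)}$ of its attention on keys of class $a$ with $\theta=\theta_a$. The root likewise attends to itself.

The new error is at most $\varepsilon/\theta_0+e^{-\Omega(K^2)}$. After at most $K$ layers it is still $e^{-\Omega(K^2)}$. ∎

The size bound in Lemma 4.4 ensures that the data map now has side at least $\alpha^T\ge K$.

In each later layer, let $n_a$ count the full non-root tokens of class $a$, and put $n_\circ=1$. At least half the cells of a large map are full, so

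$$n_\bot\ge e^Tn_a\quad(a\in A\cup\{\circ\}),\qquad n_a\ge e^T\cdot\#\{\text{data tokens}\}\quad(a\in A\cup\{\bot\}).\tag{1}$$

### B.3 Running the Program

The next $S$ layers perform the $S$ steps. Their value map sends $e_\circ$ to $e_\star$ and fixes the other basis vectors. Their score is

$$\sum_{a\ne\star}\Gamma_a(x)\,y_a,\qquad \Gamma_a(x)=(C_0K-\ln n_a)|x|+\lambda_a(x),$$

where $C_0$ is a large constant and the linear forms $\lambda_a$ are defined next.

Let $N=C_1K$ with $C_1$ a large integer, and let $\tau=c_1/K$ with $c_1$ a small rational. Put $Z=1+2r/N\le2$ and $\kappa=\theta_0T/2$. After a step whose gate has coefficients $\gamma_h$, a token is *decoded* by

$$s_i(x)=\frac{NZ}{\tau}\Big(\frac{x_{i^+}-x_{i^-}}2+\sum_h\gamma_{h,i}x_h\Big).$$

Before the first step, take $\gamma=0$. Also put $\Delta_i(x)=x_{i^+}+x_{i^-}-2x_\star/N$.

Using the previous step's decoder $s$ and the current gate's vectors $\omega_h$, define

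$$\begin{aligned}
\lambda_\circ&=0,\\
\lambda_{i^\pm}&=-|x|\ln N\pm\tau s_i(x),\\
\lambda_h&=|x|\ln\frac\tau N+\langle\omega_h,s(x)\rangle-\frac{NZ}\tau\sum_i|\omega_{h,i}|\,\Delta_i(x)+3BNx_h,\\
\lambda_\bot&=\kappa\big(x_\bot+x_\circ-(1-\theta_0/2)|x|\big).
\end{aligned}$$

Each row of $\Gamma$ has $H$ entries of size $O(K^2)$ and $O(K)$ entries of size $O(K)$, as Section B.1 requires.

Put $\zeta=K^{-10}$. We maintain the following invariant.

> **(I)** Every output has mass within $\zeta$ of $1$, and every non-data output is within $\zeta$ of its class vector.

**Lemma B.2** (Attention by classes). *Suppose the previous layer satisfies (I), and put $w_a=n_a^{1-|x|}e^{\lambda_a(x)}$ for $a\ne\star$. A query $x$ gives total attention $e^{-\Omega(K)}$ to data keys and non-full keys. It gives the full keys of class $a$, or the root if $a=\circ$, attention $(1\pm O(K^2\zeta))\,w_a/\sum_bw_b$. Its output is therefore within $O(K^2\zeta)$ of*

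$$\frac{e_\star+\sum_{a\in A\cup\{\bot\}}w_ae_a}{\sum_bw_b}.\tag{2}$$

*Proof.* A full key of class $a$ has score $\Gamma_a(x)\pm O(K^2\zeta)$, and $n_ae^{\Gamma_a(x)}=e^{C_0K|x|}w_a$.

Let $\Gamma^*=\max_a\Gamma_a(x)$, so that $\Gamma^*\ge\Gamma_\circ(x)\ge C_0K\theta_0/2$. A non-full key has score at most $(1-\theta_0/2)\Gamma^*$. There are only $e^{O(K)}$ tokens, so these keys are negligible when $C_0$ is large.

A data key has $y_\circ=0$, so its score is at most $\max\{0,\max_{a\ne\circ}\Gamma_a(x)\}+o(1)$. If this maximum is $0$, the data keys are negligible next to the root. Otherwise, by (1), the full keys of a maximizing class outweigh them by a factor $e^{T-o(1)}$. ∎

**Lemma B.3** (The fixed keys persist). *Invariant (I) holds throughout these layers.*

*Proof.* A non-data query is within $\zeta$ of some $\theta e_a$, and this perturbation changes each $\lambda_b$ by $o(1)$. We evaluate the forms on basis vectors.

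- At $e_{i^\pm}$, its own form is at least $N/2-\ln N$, and all the others are at most $0$. For $\lambda_h$, the $\Delta_i$ term outweighs $\langle\omega_h,s\rangle$.
- At $e_h$, its own form is $3BN-O(\log K)$, and all the others are at most $2BN$. Here $\langle\omega_{h'},s(e_h)\rangle=0$ for every $h'$, because the previous gate or the current gate is idle.
- At $e_\bot$ and $e_\circ$, we have $\lambda_\bot=\kappa\theta_0/2=\Omega(K)$, and all the other forms are at most $0$.

In the first two cases the gap is at least $\theta_0N/3$ after scaling by $\theta$. For large $C_1$, this overcomes the factors $n_b^{1-|x|}=e^{O(K)}$. In the third case, $n_\bot$ is the largest count.

So each non-data token puts all but $e^{-\Omega(K)}$ of its attention on full keys of its own class. Up to that error, its output is an average of earlier outputs of that class. Similarly, every output mass is within $e^{-\Omega(K)}$ of an average of earlier masses and the root's mass.

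The errors therefore add over the layers, and their total is $Ke^{-\Omega(K)}<\zeta$. ∎

**Lemma B.4** (Simulation). *For small enough $c_1$, the decoded data tokens form a run of the program.*

*Proof.* We use induction on the step, and maintain three further facts about the data outputs:

- Asleep tokens are within $O(K^2\zeta)$ of $e_\bot$.
- Awake tokens have $x_\bot=O(K^2\zeta)$.
- All data tokens have $|\Delta_i|\le C_2\tau^2/N$ and $x_h\le C_2\tau/N$, where $C_2=4e^{B^2}$.

Before step 1 the bound on $\Delta_i$ fails, but it is not needed, because $\omega=0$ in that step.

Let $x$ be a data query and put $\bar s=s(x)$. The decoder is linear, so $\bar s$ is the interpolated state and $\|\bar s\|_\infty\le B$. The third fact survives interpolation and gives

$$\lambda_h=|x|\ln(\tau/N)+\langle\omega_h,\bar s\rangle+O(\tau).$$

In particular, $\lambda_a\le O(1)$ for all $a\ne\bot$.

**Case 1. The cell is not full.** Then $1-|x|\ge\theta_0-\zeta$ and $\lambda_\bot\ge-\kappa$. By (1), for every $a\ne\bot$,

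$$w_\bot/w_a\ge e^{(\theta_0-\zeta)T-\kappa-O(1)}=e^{\Omega(K)}.$$

The output is within $O(K^2\zeta)$ of $e_\bot$, and it decodes to $O(K^4\zeta)$.

**Case 2. The cell is full and all its parents are asleep.** Then $\lambda_\bot=\Omega(K)$, and the same conclusion holds.

**Case 3. The cell is awake.** Then $x_\bot\le1-\theta_0+o(1)$, so $w_\bot=e^{-\Omega(K)}$. Up to factors $1+O(K\zeta)$, the other weights are

$$w_\circ=1,\qquad w_{i^\pm}=\frac{e^{\pm\tau\bar s_i}}N,\qquad w_h=\frac\tau N\,e^{\langle\omega_h,\bar s\rangle+O(\tau)}.$$

Their sum is $Z'=Z+O(\tau^2+\tau/N)$. Substituting into (2) restores the three facts. The new decoded coordinate $i$ is

$$\frac Z{Z'}\Big(\frac{\sinh(\tau\bar s_i)}\tau+\sum_h\gamma_{h,i}\,e^{\langle\omega_h,\bar s\rangle+O(\tau)}\Big)+O(K^4\zeta).$$

This differs from $\bar s_i+f_t(\bar s)_i$ by $O(c_1/K)$ if $i$ is written, and by $O(c_1/K^2)$ otherwise. Apart from the lower-order $\zeta$ terms, these constants depend only on $B$ and $H$. For small $c_1$, the errors are within the permitted noise. ∎

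### B.4 Proof of Lemma 4.5

**Part 1. Removing the fixed keys.** The vectors $e_a$ with $a\in A$ can decode to large values, so we erase them before the final test. In step $S$, add

$$5BN\Big(\sum_i\Delta_i(x)+\sum_hx_h\Big)$$

to $\lambda_\bot$. On data tokens this term is $o(1)$, so Lemma B.4 is unaffected. It vanishes on $e_\bot$ and $e_\circ$. On $e_a$ with $a\in A$, it makes $\lambda_\bot$ exceed every other form by at least $N$.

Every non-data token therefore ends within $O(K^2\zeta)$ of $e_\bot$ and decodes to $O(K^{-6})$. All masses remain within $\zeta$ of $1$.

**Part 2. Testing all pairs.** Let $\Lambda=\Theta(K)$ be a perfect square with $\Lambda/K$ sufficiently large. Write $\Phi(x)$ and $\Psi(x)$ for the corresponding decoded coordinates. In layer $K-1$, use the query and key

$$\sqrt\Lambda\,\Big(\Phi(x),\ \big(1-\tfrac1{2M}\big)|x|\,\mathbf 1_M\Big),\qquad \sqrt\Lambda\,\big(\Psi(y),\ y_\circ\mathbf 1_M\big).$$

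Their entries are $O(\sqrt K)$. The root key receives score $\Lambda(M-\frac12)|x|$, and any other key receives $\Lambda\langle\Phi(x),\Psi(y)\rangle$. Use the value $|y|e_\circ+(|y|-y_\circ)e_\star$. Every output then has $\circ$-coordinate at least $\theta_0/2$.

If the program rejects, bilinearity gives

$$\langle\Phi(x),\Psi(y)\rangle\le\theta(x)(M-0.9)+o(1).$$

The root wins every row by at least $0.3\theta_0\Lambda$, so every output has $\star$-coordinate at most $1/n$.

If the program accepts, some key beats the root by at least $0.3\Lambda$ in some row. That output has $\star$-coordinate at least $\theta_0/2$.

**Part 3. Broadcasting the answer.** Every input of layer $K$ has $x_\circ\ge\theta_0^2/2$. Use the query $\sqrt\Lambda\,x_\circ$ and the key $\sqrt\Lambda\,y_\star$, and place the value $8y_\star/\theta_0^2$ in the first coordinate.

In the accepting case, some key has $y_\star\ge\theta_0^2/2$. Keys with $y_\star<\theta_0^2/4$ then receive total attention $o(1)$, so every output is at least $1$. In the rejecting case, all values lie in $[0,O(1/n)]$, and so do all outputs.

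We have used $(K-S-2)+S+2=K$ layers. The numbers $n_a$ and $\theta_a$ depend only on the grid sizes and the rule, so all weights can be computed in time $\operatorname{poly}(K)$. ∎
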